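# The critical decay of weak dependence for adaptive density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_t)_{t\in\mathbb Z}$ be a stationary series with values in $[0,1]$, uniformly bounded bivariate densities and marginal density $f$. Gannaz & Wintenberger (2005) estimated $f$ adaptively, at the i.i.d. rates up to logarithms, when the $\eta$-dependence coefficients decrease like $\exp(-cr^b)$. We determine how far this decay can be relaxed. Suppose that $\eta_r=O(r^{-a})$ and that the risk is $\mathbb E\|\hat f-f\|_p^p$, $1\le p<\infty$. A single estimator can attain the i.i.d. rates, up to logarithms, on all Besov balls $\mathcal B^s_{\pi,q}$ with $1\le\pi\le p$ and $s>1/\pi$ if and only if
$$a\ge\max\{3/2,\ \min(5p/6,\ p/2+1)\}.$$
Below this value every estimator loses a power of $n$ on some ball, even if $a$ is known and even under the stronger, causal, $\theta$-dependence. For $p>9/5$ there is an interval of exponents $a$ in which this loss is due to adaptation alone.

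**Keywords.** Adaptation, Besov balls, Density estimation, Minimax lower bounds, Wavelets, Weak dependence.

## 1 Introduction

The main virtue of nonlinear wavelet estimators is that one procedure is nearly optimal over a whole scale of function spaces. Fix $1\le p<\infty$, and call $(s,\pi)$ *admissible* if $1\le\pi\le p$ and $s>1/\pi$. Put
$$\kappa=s-\frac1\pi,\qquad \alpha=\alpha(s,\pi)=\min\Big\{\frac{s}{1+2s},\ \frac{\kappa+1/p}{1+2\kappa}\Big\}.\tag{1}$$
The benchmark is the following result.

**Theorem 1 (Donoho, Johnstone, Kerkyacharian & Picard (1996)).** *Let the observations be i.i.d., with a compactly supported density in a ball of $\mathcal B^s_{\pi,q}$. Suppose that $(s,\pi)$ is admissible and that $s$ is below a bound fixed by the wavelet. Then the hard threshold estimator, which does not use $(s,\pi,q)$, has risk $\mathbb E\|\hat f-f\|_p^p=O(n^{-p\alpha})$ up to a power of $\log n$. The exponent $p\alpha$ is minimax.*

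Gannaz & Wintenberger (2005) carried this theorem over to the causal $\tilde\phi$-dependence of Dedecker & Prieur (2005). Assuming bounded bivariate densities, they also treated the non causal $\eta$-dependence of Doukhan & Louhichi (1999). Their coefficients must decrease like $\exp(-cr^b)$. The published version (2010) improves the logarithmic factors but keeps this decay, and the pointwise adaptive results of Bertin & Klutchnikoff (2016) assume geometric decay.

Less is known for a decay $r^{-a}$. Ragache & Wintenberger (2006) obtained the pointwise i.i.d. rate under $\eta$-dependence with $a>3+2/s$, for a known regularity $s$. Lerasle (2009) obtained adaptation for $p=\pi=2$ under the stronger $\tau$-dependence with $a>6$, with no logarithmic loss and no condition on joint densities. Dedecker & Merlevède (2017) treated $\mathbb L^p$ risks of non adaptive estimators under $\tilde\beta$-dependence. These works give sufficient conditions.

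We find the necessary and sufficient one for $\eta$-dependence. For series in $[0,1]$ with bounded bivariate densities, some estimator attains $n^{-p\alpha}$ up to logarithms for all admissible pairs exactly when $a\ge a_c(p)$, where
$$a_c(p)=\begin{cases}3/2&\text{if }1\le p\le 9/5,\\ 5p/6&\text{if }9/5\le p\le3,\\ p/2+1&\text{if }p\ge3.\end{cases}\tag{2}$$
For the mean integrated squared error the critical value is $5/3$. When $3/2<a<5/3$, each ball keeps its i.i.d. rate up to logarithms, yet not knowing the ball costs a power of $n$.

Section 2 defines the classes and the estimator and states the results. Section 3 contains the examples that prove the lower bound. The upper bounds are proved in Section 4.

## 2 Main results

### 2.1 Weak dependence and Besov balls

All series are stationary with values in $[0,1]$, and Lipschitz constants refer to the $\ell^1$ distance.

**Definition 1 (Doukhan & Louhichi (1999), Dedecker & Prieur (2005)).** Let $F=F(X_{t_1},\dots,X_{t_u})$ and $G=G(X_{t'_1},\dots,X_{t'_v})$ be bounded by $1$, with $\max t_i+r\le\min t'_i$. The coefficients $\eta_r$ and $\theta_r$ are the smallest numbers such that, for all such choices,
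$$|\mathrm{Cov}(F,G)|\le(u\,\mathrm{Lip}\,F+v\,\mathrm{Lip}\,G)\,\eta_r,\qquad|\mathrm{Cov}(F,G)|\le v\,\mathrm{Lip}(G)\,\theta_r.\tag{3}$$
The coefficient $\tilde\phi_r$ is the smallest number such that
$$\|\mathbb E(G\mid X_t,\,t\le0)-\mathbb EG\|_\infty\le v\,\mathrm{Lip}(G)\,\tilde\phi_r$$
whenever $r\le t_1'<\dots<t'_v$.

Clearly $\eta_r\le\theta_r$. As in the $\eta$-dependent case of Gannaz & Wintenberger, we assume:

**(J)** For every $r\ge1$, the pair $(X_0,X_r)$ has a density bounded by $D$.

This implies $f\le D$.

Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be a periodized $C^1$ Daubechies basis. We normalize by
$$g_{jk}=2^{-j/2}\psi_{jk},\qquad b_{jk}=2^j\int fg_{jk},\qquad f=1+\sum_{j,k}b_{jk}g_{jk}.$$
Write $|\cdot|_\pi$ for the $\ell^\pi$ norm and $b_j=(b_{jk})_k$. The ball $\mathcal B^s_{\pi,q}$ consists of the densities for which $(2^{j\kappa}|b_j|_\pi)_{j\ge0}$ has $\ell^q$ norm at most $B$. It is the usual periodic Besov ball when the wavelet has regularity larger than $s$.

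Fix $L,B>0$, $D>1$ and $1\le q\le\infty$. The class $\mathcal P_\eta(a;s,\pi)$ consists of the series that satisfy (J), $f\in\mathcal B^s_{\pi,q}$, and $\eta_r\le Lr^{-a}$ for all $r\ge1$. The classes $\mathcal P_\theta$ and $\mathcal P_{\tilde\phi}$ are defined in the same way.

### 2.2 Construction of the estimator

Write $P_Ig=|I|^{-1}\sum_{t\in I}g(X_t)$ and $Pg=\mathbb Eg(X_0)$. Let $[x]_M$ be the projection of $x$ on $[-M,M]$. Put
$$N=\log n,\qquad\mu=\min(p/3,1),\qquad\gamma=\max(3/2,2\mu),\qquad V_j(l)=1+2^{j(2/\gamma-1)}l^{-1/(2\gamma)}.$$
Then $a_c(p)=\max(3/2,\ p/2+\mu)$ and $3/2\le\gamma\le\min(2,a_c(p))$.

*Iterated medians.* Set $Q=20$, $d_0=\lceil2\log_2N\rceil$ and $d=(Q+1)d_0$. Let $R_n$ be the largest power of $2$ with $2\cdot3^dR_n\le n$. The time blocks
$$I_i=\big(2(i-1)R_n,\ (2i-1)R_n\big],\qquad1\le i\le3^d,$$
are taken, in this order, as the leaves of a ternary tree of height $d$. Give the leaf $I_i$ the value $2^jP_{I_i}g_{jk}$, and give each other node the median of the values of its three children. Let $\check b_{jk}$ be the value at the root, and set $y_{jk}=[\check b_{jk}]_N$.

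*Selection.* Define
$$\lambda_{j,l}=N^4\sqrt{2^jV_j(l)/R_n},\qquad\mathrm{pen}_j(l)=\sum_{i\le l}\lambda_{j,i}^p.$$
Let $\hat S_j$ minimize $\sum_{k\notin S}|y_{jk}|^p+2^p\,\mathrm{pen}_j(|S|)$ over $S\subset\{0,\dots,2^j-1\}$. The estimator is
$$\hat f_n=1+\sum_{2^j\le n^\mu}\ \sum_{k\in\hat S_j}y_{jk}\,g_{jk}.$$
It depends on $p$, but on none of $a,L,D,s,\pi,q,B$.

The first step is the remedian of Rousseeuw & Bassett (1990), applied to block means. See Lovas & Tukora (2026) for medians of means under strong mixing. The second step is a penalized selection in the manner of Birgé & Massart (2001) and Abramovich et al. (2006).

### 2.3 Statement of the results

**Theorem 2.** *Let $1\le p<\infty$ and $a\ge a_c(p)$. There is $c=c(p)$ such that, for every admissible $(s,\pi)$,*
$$\sup_{\mathcal P_\eta(a;s,\pi)}\mathbb E\|\hat f_n-f\|_p^p=O\big((\log n)^c\,n^{-p\alpha}\big).\tag{4}$$

**Theorem 3.** *Let $1\le p<\infty$ and $0<a<a_c(p)$. There are $\delta>0$ and admissible pairs $(s_1,\pi_1)$, $(s_2,\pi_2)$, depending only on $a$ and $p$, such that for all large $n$*
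$$\inf_{\hat f}\ \max_{i=1,2}\ n^{p\alpha(s_i,\pi_i)}\sup_{\mathcal P_\theta(a;s_i,\pi_i)}\mathbb E\|\hat f-f\|_p^p\ \ge\ n^\delta.$$
*The infimum is over all estimators based on $X_1,\dots,X_n$. The same bound holds for the larger classes $\mathcal P_\eta$.*

The next result locates the source of this loss.

**Theorem 4.** *Let $1\le p<\infty$.*

*(i) Suppose that $a>a_1(p):=\max\{3/2,\ (3\mu+1)/2,\ p/2\}$. For each admissible $(s,\pi)$, an estimator depending on the class satisfies (4) for some $c$.*

*(ii) Suppose that $a>2$. Then $\hat f_n$ satisfies (4) with $\mathcal P_{\tilde\phi}$ in place of $\mathcal P_\eta$, for every admissible $(s,\pi)$.*

We have $a_1(p)<a_c(p)$ for every $p>9/5$. Between these two values, the loss in Theorem 3 is therefore a price of adaptation. For $p\ge4$ the interval is $(p/2,\ p/2+1)$.

Gannaz & Wintenberger attribute their better results under $\tilde\phi$-dependence to causality, while noting that the causal coefficient $\theta$ gave them no gain. Theorems 2 and 3 show that $\theta$ and $\eta$ have the same critical exponent. By Theorem 4(ii), $\tilde\phi$ is strictly better for $p>12/5$. The gain comes from the supremum norm in its definition.

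The logarithmic exponent in (4) is large and has not been optimized. Theorem 2 concerns $\hat f_n$, and makes no claim about ordinary hard thresholding. The index $s_2$ in Theorem 3 may be large, so (2) is the threshold for the full scale of regularities.

## 3 Examples and lower bounds

Throughout, $m=2^j$ and $n$ is large. The positive constants $c,C$ may change from line to line, but do not depend on $n$, on $j$, or on the member of the class.

### 3.1 Two sided linear sequences

Let $X_t=\sum_{i\in\mathbb Z}c_i\xi_{t-i}$, with bounded i.i.d. innovations and $c_i=O(|i|^{-w})$, $w>1$, rescaled to lie in $[0,1]$. Replacing the innovations with $|i|\ge r/2$ by their mean gives $\eta_r=O(r^{1/2-w})$. If (J) holds, Theorem 2 applies as soon as $w\ge a_c(p)+1/2$. For $p=2$ this reads $w\ge13/6$.

### 3.2 Switching sequences

Let $\Pi$ be a probability on a finite set, $(f_z)$ a family of densities indexed by this set, and $H\ge1$. Let $(\xi_t)$ be the stationary chain that is redrawn from $\Pi$ with probability $1/H$ at each step, and otherwise stays where it is. Given the chain, let the $X_t$ be independent with densities $f_{\xi_t}$. The marginal density is $\sum_z\Pi(z)f_z$, and (J) holds if all $f_z\le\sqrt D$.

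**Lemma 1.** *Let $F,G$ be as in Definition 1. Put $t=\max t_i$ and $\bar G(z)=\mathbb E(G\mid\xi_{t+r}=z)$. Then*
$$|\mathrm{Cov}(F,G)|\le e^{-r/H}\,\mathbb E_\Pi|\bar G-\mathbb E_\Pi\bar G|,\qquad|\bar G(z)-\bar G(z')|\le v\,\mathrm{Lip}(G)\,W_1(f_z,f_{z'}),$$
*where $W_1$ is the $\mathbb L^1$ distance between the distribution functions.*

*Proof.* Given the chain and the observations up to time $t$, the expectation of $G-\mathbb EG$ is $(1-1/H)^r(\bar G(\xi_t)-\mathbb E_\Pi\bar G)$. This gives the first bound.

For the second, start two chains from $z$ and $z'$ with the same redrawing times and values. Generate both series by quantile transforms of the same uniform variables. Corresponding observations then differ by at most $W_1(f_z,f_{z'})$ in mean. ∎

Call $k$ *interior* if the support of the unperiodized $\psi_{jk}$ lies in $[0,1]$. For large $j$, at least $m/2$ indices are interior. For these, the primitive of $g_{jk}$ is bounded by $C/m$ and vanishes outside an interval of length $C/m$. Hence
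$$f_z-f_{z'}=xg_{jk}\quad\Longrightarrow\quad W_1(f_z,f_{z'})\le C|x|\,m^{-2}.\tag{5}$$

### 3.3 Many independent perturbations

**Proposition 1.** *If $0<a<3/2$ and $(s,\pi)$ is admissible, the minimax risk over $\mathcal P_\theta(a;s,\pi)$ is at least $c\,n^{-ps/(2s+3/(2a))}$.*

*Proof.* Let $m$ be the smallest power of $2$ with $m^{2s+3/(2a)}\ge n$, and put $H=m^{3/(2a)}$. For sign vectors $z,\omega$ indexed by the interior $k$, set $f_z=1+\varepsilon\sum_kz_kg_{jk}$. Let $\Pi_\omega$ make the $z_k$ independent with means $m^{-s}\omega_k$.

For a small constant $\varepsilon$, the $f_z$ are densities bounded by $\sqrt D$. The marginal has coefficients $b_{jk}=\varepsilon m^{-s}\omega_k$, so it lies in the ball.

By Lemma 1 and (5), changing one sign changes $\bar G$ by at most $C\varepsilon v\,\mathrm{Lip}(G)m^{-2}$. The Efron–Stein inequality then bounds the standard deviation of $\bar G$ by $C\varepsilon v\,\mathrm{Lip}(G)m^{-3/2}$. Thus, for small $\varepsilon$,
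$$\theta_r\le C\varepsilon m^{-3/2}e^{-r/H}=C\varepsilon H^{-a}e^{-r/H}\le Lr^{-a}.$$

The sample depends on $\omega$ only through the draws from $\Pi_\omega$, whose expected number is at most $1+n/H$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback divergence between the two laws of the sample is therefore at most $3m^{-2s}(1+n/H)\le4$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), for any estimator of $\omega$ there is an $\omega$ at which it misses at least $cm$ signs on average.

Apply this to the signs of $\hat b_k=m\int\hat fg_{jk}$. Since $m^{-1}\sum_k|\hat b_k-b_{jk}|\le C\|\hat f-f\|_1$, we obtain $\max_\omega\mathbb E\|\hat f-f\|_1\ge cm^{-s}$. Jensen's inequality concludes the proof. ∎

For $\pi=p$ we have $\alpha=s/(2s+1)$. Proposition 1 therefore proves Theorem 3 when $a<3/2$.

### 3.4 One rare perturbation

An adaptive estimator must reproduce a narrow bump when the density has one. A series with uniform marginal can imitate such a bump during the whole observation period. By (5), the narrower the bump, the more often it may do so.

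**Proposition 2.** *The conclusion of Theorem 3 holds if $a<p/2+\mu$.*

*Proof.* The classes shrink as $a$ grows, and $\mu<p/2$. So we may assume $2\mu<a<p/2+\mu$.

Take $\pi_2=p$, and $s_2$ so large that $\alpha_2=\alpha(s_2,p)$ satisfies $p\alpha_2>a-\mu$. Take $\pi_1=1$ and $s_1=1+\kappa$, and put
$$\alpha_1=\alpha(s_1,1),\qquad\nu=\frac{p\alpha_1-\delta}{1+p\kappa}.$$
As $\kappa,\delta\downarrow0$, both $p\alpha_1$ and $\nu$ tend to $\mu$. Fix $\kappa,\delta>0$ such that
$$0<2\nu<a,\qquad2\nu-a-p\alpha_1>-p\alpha_2.\tag{6}$$

Suppose that $\hat f$ has risk at most $r_n=n^{-p\alpha_1+\delta}$ on the first class, since otherwise there is nothing to prove. For an interior $k$, set
$$f_z=1+zBm^{-\kappa}g_{jk},\qquad z\in\{-1,0,1\}.$$
Then $\|f_1-1\|_p^p$ is a constant multiple of $m^{-1-p\kappa}$. Choose the largest $m$ for which this quantity is at least $2^pr_n$, so that $m\asymp n^\nu$.

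For large $n$ the $f_z$ are densities bounded by $\sqrt D$, and the i.i.d. series with density $f_1$ belongs to the first class. Minkowski's inequality gives
$$\mathbb E_{f_1^{\otimes n}}\|\hat f-1\|_p^p\ge r_n.\tag{7}$$

Now consider the switching sequence with $H=n$ and $\Pi(1)=\Pi(-1)=\rho/2$, where $\rho=m^2n^{-a}\le1$. Its marginal is uniform. By Lemma 1 and (5),
$$\theta_r\le C\rho\,m^{-\kappa-2}e^{-r/n}=Cm^{-\kappa}n^{-a}e^{-r/n}\le Lr^{-a}$$
for large $n$. So this series belongs to the second class.

The event $\xi_1=\dots=\xi_n=1$ has probability at least $\rho/(2e)$. Given this event, the sample has law $f_1^{\otimes n}$. By (7) and (6), the risk is at least
$$\rho r_n/(2e)\ge c\,n^{2\nu-a-p\alpha_1+\delta}\ge n^{-p\alpha_2+\delta}$$
for large $n$. ∎

Propositions 1 and 2 together prove Theorem 3.

## 4 Proof of Theorems 2 and 4

We write $x\lesssim y$ for $x\le CN^Cy$. In particular $3^d\lesssim1$ and $n\lesssim R_n$. For Theorem 2 we may take $a=a_c(p)$, so that all logarithmic exponents depend only on $p$.

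Put $\sigma_{jk}^2=\mathrm{Var}(mP_{I_1}g_{jk})$ and $\Delta_j=\sqrt{m/n}$. Split the error into bounded noise and outliers:
$$y_{jk}-b_{jk}=z_{jk}+o_{jk},\qquad z_{jk}=[y_{jk}-b_{jk}]_{4\sigma_{jk}+\Delta_j}.$$
Proposition 3 below shows that, for large $n$, the $l$-th largest of the numbers $4\sigma_{jk}+\Delta_j$ is at most $\lambda_{j,l}$. Dropping the index $j$, and writing $z_S$ for the restriction of $z$ to $S$, we get
$$|z_S|_p\le\Omega(S):=\mathrm{pen}(|S|)^{1/p}\qquad\text{for every }S.$$

Fix a set $S$. The function $\mathrm{pen}$ is increasing and subadditive. Comparing the criterion at $\hat S$ with its values at $\hat S\cup S$ and at $\hat S\cap S$ gives
$$|y_{S\setminus\hat S}|_p\le2\Omega(S),\qquad2\Omega(\hat S)\le2\Omega(S)+|y_{\hat S\setminus S}|_p.$$
The first inequality yields $|b_{S\setminus\hat S}|_p\le3\Omega(S)+|o|_p$. Since $|y_{\hat S\setminus S}|_p\le|b_{S^c}|_p+\Omega(\hat S)+|o|_p$, the second yields $\Omega(\hat S)\le2\Omega(S)+|b_{S^c}|_p+|o|_p$. Hence
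$$|y_{\hat S}-b|_p\le\Omega(\hat S)+|o|_p+|b_{S\setminus\hat S}|_p+|b_{S^c}|_p\le5\Omega(S)+2|b_{S^c}|_p+3|o|_p.$$

Bounded overlap of the supports gives $\|\sum_kx_kg_{jk}\|_p^p\le Cm^{-1}|x|_p^p$. There are $O(N)$ levels in the estimator. Therefore
$$\mathbb E\|\hat f_n-f\|_p^p\lesssim T_1+T_2+T_3,$$
where, with maxima over $m\le n^\mu$,
$$T_1=\max_j\frac1m\min_S\Big\{\mathrm{pen}_j(|S|)+\sum_{k\notin S}|b_{jk}|^p\Big\},\qquad T_2=\max_j\frac{\mathbb E|o_j|_p^p}m,\qquad T_3=\Big\|\sum_{2^j>n^\mu}\sum_kb_{jk}g_{jk}\Big\|_p^p.$$

### 4.1 Technical tools

#### 4.1.1 Localized families and random signs

Let $\mathrm{dist}$ be the distance modulo $1$. A *family of level $j$* is a collection $(g_k)_{0\le k<m}$ such that
$$|g_k|\le A,\qquad\mathrm{Lip}\,g_k\le Am,\qquad g_k(x)=0\ \text{ if }\ \mathrm{dist}(x,k/m)\ge A/m.$$
We fix $A\ge3$ large enough that the $g_{jk}$ form such families. Every family satisfies
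$$\sum_k|g_k|\le C,\qquad\sum_k|g_k(x)-g_k(x')|\le Cm|x-x'|.\tag{8}$$

The bumps
$$h_{i\nu}(x)=\min\{1,\ (A-2^i\,\mathrm{dist}(x,\nu2^{-i}))_+\}$$
form a family of level $i$. Call $(j-1,\lfloor k/2\rfloor)$ the parent of $(j,k)$. Since $(A+1)/2\le A-1$, the parent's bump equals $1$ wherever $g_k\ne0$. By induction, so does the bump of every ancestor.

The next lemma combines random signs, used by Rio (2000) under strong mixing, with the truncation familiar from proofs of Grothendieck's inequality.

**Lemma 2.** *Let $(F_k)_{k\le l}$ and $(G_k)_{k\le l}$ be functions of two time blocks of length $R$, at distance at least $R$. Suppose that they are bounded by $M$, that*
$$\sum_k|F_k(x)-F_k(x')|\le\frac\Lambda R|x-x'|_1,$$
*and that the same holds for $(G_k)$. Then*
$$\Big|\sum_k\mathrm{Cov}(F_k,G_k)\Big|\le2NM\Lambda\sqrt l\,\eta_R+4lM^2e^{-N^2/4}.$$

*Proof.* With independent uniform signs $\epsilon_k$, put $F=\sum\epsilon_kF_k$ and $G=\sum\epsilon_kG_k$. The sum to be bounded equals $\mathbb E_\epsilon\mathrm{Cov}(F,G)$.

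Clip $F$ and $G$ at $NM\sqrt l$. For fixed signs, (3) bounds the covariance of the clipped variables by the first term. Next, $\mathbb E_\epsilon F^2\le lM^2$, and Hoeffding's inequality gives
$$\mathbb E_\epsilon(|F|-NM\sqrt l)_+^2\le4lM^2e^{-N^2/2}.$$
The same bounds hold for $G$. By Cauchy–Schwarz, clipping changes the averaged covariance by at most the second term. ∎

#### 4.1.2 The profile of the variances

The usual two point covariance bounds give variances of i.i.d. order only for $a\ge3$. By applying (3) to whole blocks, we bound the number of large variances under much slower decay.

**Proposition 3.** *Assume (J) and $\eta_r\le Lr^{-\gamma}$. Consider a family of level $j$ with $m\le n$, a set $S$ of $l\ge1$ indices, and a time interval $I$ whose length $R\le n$ is a power of $2$. Then*
$$\sum_{k\in S}\mathrm{Var}(P_Ig_k)\le\Gamma\,\frac{l\,V_j(l)}{mR},\qquad\text{with }\ \Gamma\le CN^6.\tag{9}$$
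*In particular, the $l$-th largest of the variances in the family is at most $\Gamma V_j(l)/(mR)$.*

*Proof.* Let $\Gamma$ be the best constant in the first inequality of (9), over all these choices. It is finite, and we shall bound it in terms of itself.

Fix a family and a set $S$, and write $V=V_j(l)$. Let $I,I'$ be intervals of dyadic length $R\le n$, at distance at least $R$. Put
$$U_k=(P_I-P)g_k,\qquad U_k'=(P_{I'}-P)g_k,\qquad c_R=\sup_{I,I'}\Big|\sum_{k\in S}\mathbb EU_kU_k'\Big|.$$
Assumption (J) gives $c_R\le Cl/m^2$. Steps 1 to 3 prove a second bound,
$$c_R\le C\Big\{N^6\sqrt l\,R^{-\gamma}+\frac{\Gamma lV}{N^2mR}+\frac{\Gamma^2lV^2}{NR^2}\Big\}.\tag{10}$$
Set $K=N^2$ and $M=4AK^2/m$. The remainders from Lemma 2 will be smaller than any power of $n$, and we absorb them in the first term of (10).

*Step 1: the clipped part.* Lemma 2, with $\Lambda=Cm$, gives
$$\Big|\sum_S\mathrm{Cov}([U_k]_M,[U'_k]_M)\Big|\le CNK^2\sqrt l\,R^{-\gamma}.$$
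Since $U_k$ is centered, $|\mathbb E[U_k]_M|\le\mathbb EU_k^2/M$. Also $|\mathbb E[U'_k]_M|\le2P|g_k|\le C/m$. So the products of the means add up to at most $C\Gamma lV/(K^2mR)$.

*Step 2: passing to coarser levels.* Put $t_i=K2^{-i}$, $x_{i\nu}=P_Ih_{i\nu}$ and $x'_{i\nu}=P_{I'}h_{i\nu}$. For large $n$ we have $Ph_{i\nu}\le t_i/4$. Call $(i,\nu)$ *crowded* if $\min(x_{i\nu},x_{i\nu}')>t_i$. The index $(0,0)$ is never crowded.

The difference $U_kU'_k-[U_k]_M[U'_k]_M$ is at most $|U_kU_k'|$ in absolute value. It vanishes unless $\max(|U_k|,|U'_k|)>M$. If the smaller of $|U_k|,|U_k'|$ is at most $1/K$ times the larger, then $|U_kU_k'|\le(U_k^2+U_k'^2)/K$.

For each remaining index $k$,
$$\min(|U_k|,|U_k'|)>M/K=4AK/m,\qquad|U_kU'_k|\le K\min(|U_k|,|U'_k|)^2.$$
The first inequality forces $j\ge1$. Its right side equals $2At_{j-1}$, and $|g_k|\le Ah_{j-1,\lfloor k/2\rfloor}$. So the parent of $(j,k)$ is crowded.

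Group these indices according to their coarsest crowded ancestor $(i,\nu)$. The parent of $(i,\nu)$ is not crowded, so one of $x_{i\nu},x'_{i\nu}$, say the first, is at most $2t_i$. Over the group, $\sum|g_k|\le Ch_{i\nu}$, whence $\sum|U_k|\le Ct_i$. The group therefore contributes at most $CKt_i^2$.

Let $S_i$ be the set of level $i$ ancestors of $S$, so that $|S_i|\le l$. Put $F_{i\nu}=\min\{t_i,(2x_{i\nu}-t_i)_+\}$, and define $G_{i\nu}$ from $x'_{i\nu}$ in the same way. We have shown that
$$\sum_S\big|U_kU'_k-[U_k]_M[U'_k]_M\big|\le\frac1K\sum_S(U_k^2+U_k'^2)+CK\sum_{i<j}\sum_{\nu\in S_i}F_{i\nu}G_{i\nu}.\tag{11}$$

*Step 3: the coarse terms.* Lemma 2, with bound $t_i$ and $\Lambda=C2^i$, gives
$$\Big|\sum_{S_i}\mathrm{Cov}(F_{i\nu},G_{i\nu})\Big|\le CNK\sqrt l\,R^{-\gamma}.$$
Chebyshev's inequality gives $\mathbb EF_{i\nu}=\mathbb EG_{i\nu}\le16\,\mathrm{Var}(x_{i\nu})/t_i$. By the definition of $\Gamma$, the $r$-th largest of these variances is at most $\Gamma V_i(r)/(2^iR)$. Since $1<\gamma\le2$, we have $V_i\le V_j$ and $\sum_{r\le l}V_j(r)^2\le ClV^2$. Thus
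$$\sum_{S_i}\mathbb EF_{i\nu}\,\mathbb EG_{i\nu}\le\frac{C\Gamma^2lV^2}{K^2R^2}.$$
Taking expectations in (11), and using $j\le2N$ and Step 1, proves (10).

*Step 4: summing over lags.* Let $J$ be an interval of dyadic length at most $n$. For $t,t'\in J$ with $t'\ge t+2$, take the largest dyadic subintervals $I\ni t$ and $I'\ni t'$ of equal length that are neither equal nor adjacent. The products $I\times I'$ partition these pairs, and at most $2|J|/R$ of them have side $R$. Each pair with $|t-t'|\le1$ contributes at most $Cl/m$ to the sum of covariances. Hence
$$|J|\sum_S\mathrm{Var}(P_Jg_k)\le Cl/m+4\sum_{R\le n\text{ dyadic}}R\,c_R.$$

Let $0<\delta<1$. Use $c_R\le Cl/m^2$ for $R\le\delta\Gamma mV$, and (10) for larger $R$. Since $(mV)^\gamma\ge m^2/\sqrt l$, the right side is at most
$$C\,\frac{lV}m\Big\{1+\delta\Gamma+N^6(\delta\Gamma)^{1-\gamma}+\frac\Gamma{\delta N}\Big\},$$
with $C\ge1$ independent of $\delta$. Taking the supremum over all choices, we find that $\Gamma$ is at most $C$ times the expression in braces.

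Choose $\delta=1/(4C)$. For large $n$, either $\delta\Gamma\le1$ or $\Gamma\le\Gamma/2+C(1+N^6)$. ∎

#### 4.1.3 Deviations of the iterated medians

**Lemma 3.** *Consider $d_0+1$ consecutive heights of the tree. To each node at the $i$-th of these heights, $0\le i\le d_0$, attach the same function $W_i$ of the observations below it, with $\mathrm{Lip}\,W_i\le\Lambda/R_n$. Suppose that for $i\ge1$ its value at a node is at most the median of the values of $W_{i-1}$ at the children. If $\mathbb P(W_0>x)\le1/12$, then for every $w>0$,*
$$\mathbb P(W_{d_0}>x+w)\le2^{-N^2}+72\zeta,\qquad\zeta=(d_0+1)\,3^d\Lambda\,\eta_{R_n}/w.$$

*Proof.* We may assume $72\zeta\le1$. Let $\chi_i$ be the ramp that rises from $0$ at $x+iw/(d_0+1)$ to $1$ at $x+(i+1)w/(d_0+1)$. Put $\rho_i=\mathbb E\chi_i(W_i)$.

If $\chi_{i+1}(W_{i+1})>0$ at a node, then $\chi_i(W_i)=1$ at two of its children. The observations below distinct children are at distance at least $R_n$, so (3) gives
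$$\rho_{i+1}\le3(\rho_i^2+2\zeta).\tag{12}$$
Thus $6\rho_{i+1}\le\max\{(6\rho_i)^2,72\zeta\}$. Since $6\rho_0\le1/2$, induction gives $6\rho_i\le\max\{2^{-2^i},72\zeta\}$. Finally, $2^{d_0}\ge N^2$. ∎

Applying this lemma to each coefficient and summing would lose a factor $m$. The next result avoids that loss.

**Proposition 4.** *If $\eta_r\le Lr^{-a}$, $m\le n$ and $m^{3/2}n^{1/2-a}\le n^{-2/Q}$, then*
$$\mathbb E\sum_k\big(|\check b_{jk}-b_{jk}|-4\sigma_{jk}-\Delta_j\big)_+\lesssim m^2n^{-a}.$$

*Proof.* At each node, let $E_k$ be the absolute error of its estimate of $b_{jk}$, minus $4\sigma_{jk}$. At an inner node, $E_k$ is at most the median of its values at the children. The same is then true of $\max_{k\in S}E_k$, for any $S$. By (8), the vector $(E_k)$ is Lipschitz into $\ell^1$ with constant $Cm^2/R_n$.

Let $\omega=\lceil n^{1/Q}\rceil$. We claim that, for $0\le i\le Q$ and $|S|\le\omega^i$,
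$$\mathbb P\Big(\max_{k\in S}E_k>i\Delta_j/Q\Big)\le1/12\qquad\text{at height }id_0.$$
For $i=0$ this is Chebyshev's inequality. Assume it for some $i<Q$, and apply Lemma 3 with $w=\Delta_j/Q$. At height $(i+1)d_0$, for $|S|\le\omega^i$, we obtain
$$\mathbb P\Big(\max_{k\in S}E_k>(i+1)\Delta_j/Q\Big)\lesssim2^{-N^2}+m^2n^{-a}/\Delta_j\lesssim n^{-2/Q}.$$
A union bound over $\omega$ such sets proves the claim for $i+1$, when $n$ is large.

Now let $W=\sum_k(E_k-\Delta_j)_+$. Since $\omega^Q\ge m$, we have $\mathbb P(W>0)\le1/12$ at height $Qd_0$. The median of three nonnegative numbers is at most the sum of any two of them. So $W$ at a node is at most the sum of its two smallest values at the children, and hence at most twice the median of the three values.

Lemma 3 therefore applies to $W_i=2^{-i}W$ at the heights $Qd_0+i$, with $x=0$. At the root it gives
$$\mathbb P(W>w)\lesssim2^{-N^2}+m^2n^{-a}/w\qquad\text{for all }w>0.$$
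Since $W\le Cm^2$, integration over $m^2n^{-a}\le w\le Cm^2$ finishes the proof. ∎

### 4.2 Approximation error $T_3$

Since $s\le1+\kappa$, definition (1) gives
$$\alpha\le\frac{1+\kappa}{3+2\kappa},\qquad p\alpha\le\frac{1+p\kappa}{1+2\kappa}.\tag{13}$$
The first inequality bounds $p\alpha(2+\kappa)$ by $(2p/3)(1+p\kappa)$. The second bounds it by $2(1+p\kappa)$. Hence
$$p\alpha(2+\kappa)\le2\mu(1+p\kappa).\tag{14}$$
As $\pi\le p$, level $j$ of $f$ has $\mathbb L^p$ norm at most $Cm^{-\kappa-1/p}$. So $T_3\le Cn^{-\mu(1+p\kappa)}\le Cn^{-p\alpha}$.

### 4.3 Outlier term $T_2$

By (2), $a_c(p)-(3\mu+1)/2\ge1/10=2/Q$ for every $p$. Proposition 4 therefore applies to all levels with $m\le n^\mu$.

For large $n$ we have $|b_{jk}|\le B\le N$. Clipping at $N$ then does not increase the error, and $|o_{jk}|\le2N$. Consequently
$$\frac1m\mathbb E|o_j|_p^p\le\frac{(2N)^{p-1}}m\,\mathbb E|o_j|_1\lesssim m\,n^{-a}\le n^{\mu-a}\le n^{-p/2}.\tag{15}$$
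Since $\alpha<1/2$, this gives $T_2\lesssim n^{-p\alpha}$.

### 4.4 Oracle term $T_1$

The $l$-th largest $|b_{jk}|$ is at most $B\beta_l$, where $\beta_l=m^{-\kappa}l^{-1/\pi}$. Moreover $\lambda_{j,l}\lesssim\lambda_l^0:=\max(\lambda',\lambda''_l)$, where
$$\lambda'=n^{-1/2}m^{1/2},\qquad\lambda_l''=n^{-1/2}m^{1/\gamma}l^{-1/(4\gamma)}.$$
If $p\ge3$, then $\gamma=2$ and $\lambda_l^0=\lambda'$. If $p<3$, then $1/\pi>1/(4\gamma)$. In both cases $\beta_l/\lambda_l^0$ decreases with $l$.

Take for $S$ the indices of the coefficients whose rank $l$ satisfies $\beta_l\ge\lambda^0_l$. The term of level $j$ in $T_1$ is then
$$\lesssim\frac1m\sum_{l\le m}\min(\beta_l,\lambda_l^0)^p\ \lesssim\ \max_{l\le m}\frac lm\Big(\beta_l^{1-2\alpha}(\lambda_l^0)^{2\alpha}\Big)^p.$$
It remains to check that
$$n^\alpha(l/m)^{1/p}\beta_l^{1-2\alpha}\lambda^{2\alpha}\le1$$
for $\lambda=\lambda'$, and also for $\lambda=\lambda''_l$ when $p<3$. The left side is a power function of $l$, so only the endpoints matter.

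- If $l=m$, then $\lambda''_m\le\lambda'$ because $\gamma\ge3/2$. The left side is at most $m^{\alpha(1+2s)-s}\le1$.
- If $l=1$ and $\lambda=\lambda'$, it equals $m^{\alpha(1+2\kappa)-\kappa-1/p}\le1$.
- If $l=1$, $\lambda=\lambda_1''$ and $p<3$, then $\gamma\ge2p/3$. The left side is at most $m^{(3\alpha-1)/p-\kappa(1-2\alpha)}$. This is at most $1$, since $p\ge1$ and (13) gives $3\alpha-1\le\kappa(1-2\alpha)$.

Thus $T_1\lesssim n^{-p\alpha}$, which completes the proof of Theorem 2. ∎

### 4.5 Proof of Theorem 4

*(i)* We modify the estimator in three ways. Take an integer $Q$ with $2/Q\le a-(3\mu+1)/2$. Clip $\check b_{jk}$ at $Bm^{-\kappa}$ instead of $N$. Keep only the levels with $m\le m_1=n^{p\alpha/(1+p\kappa)}$.

By (14), $m_1^{2+\kappa}\le n^{2\mu}$, and in particular $m_1\le n^\mu$. Also $a\ge\gamma$. So Propositions 3 and 4 apply, and the bound on $T_1$ is unchanged. Next, $T_3\le Cm_1^{-1-p\kappa}=Cn^{-p\alpha}$.

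In (15), the bound becomes $m^{1-(p-1)\kappa}n^{-a}$, which is largest at $m=1$ or at $m=m_1$. At $m=1$ it equals $n^{-a}\le n^{-p/2}$. At $m=m_1$ it equals $n^{-p\alpha}m_1^{2+\kappa}n^{-a}\le n^{-p\alpha}$, because $a\ge2\mu$.

*(ii)* Proposition 3 uses (3) only for distinct times, and there (3) holds with $\tilde\phi_r$ in place of $\eta_r$. Since $a>2\ge\gamma$, the decomposition of the risk and the bounds on $T_1$ and $T_3$ remain valid.

For $T_2$, run the proof of Lemma 3 for a single $E_k$ over all $d$ steps, with $x=0$ and ramps of width $\Delta_j/(d+1)$. Conditioning on the earlier of the two children improves (12) to
$$\rho_{i+1}\le3\rho_i(\rho_i+\zeta),\qquad\zeta\lesssim m^2n^{-a}/\Delta_j\le n^{2-a}.$$
As before, $\rho_{d_0}\le n^{-(a-2)/2}$ for large $n$. Each further step multiplies this bound by at most $6n^{-(a-2)/2}$. Since $d-d_0\to\infty$, the probability that $o_{jk}\ne0$ is smaller than any power of $n$, uniformly in $j$ and $k$. As $|o_{jk}|\le2N$, the term $T_2$ is negligible. ∎

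## References

[1] F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34:584–653, 2006.

[2] K. Bertin and N. Klutchnikoff. Pointwise adaptive estimation of the marginal density of a weakly dependent process. arXiv:1604.00039, 2016.

[3] L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268, 2001.

[4] J. Dedecker and F. Merlevède. Density estimation for $\tilde\beta$-dependent sequences. *Electronic Journal of Statistics*, 11:981–1021, 2017.

[5] J. Dedecker and C. Prieur. New dependence coefficients. Examples and applications to statistics. *Probability Theory and Related Fields*, 132, 2005.

[6] D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. *Annals of Statistics*, 24:508–539, 1996.

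[7] P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. *Stochastic Processes and their Applications*, 84:313–342, 1999.

[8] I. Gannaz and O. Wintenberger. Adaptative density estimation with dependent observations. Preprint hal-00012077v1, 2005.

[9] I. Gannaz and O. Wintenberger. Adaptive density estimation under weak dependence. *ESAIM: Probability and Statistics*, 14:151–172, 2010.

[10] M. Lerasle. Adaptive density estimation of stationary $\beta$-mixing and $\tau$-mixing processes. arXiv:0909.0999, 2009.

[11] A. Lovas and M. Tukora. Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974, 2026.

[12] N. Ragache and O. Wintenberger. Convergence rates for density estimators of weakly dependent time series. arXiv:math/0603254, 2006.

[13] E. Rio. *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, 2000.

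[14] P. Rousseeuw and G. Bassett. The remedian: a robust averaging method for large data sets. *Journal of the American Statistical Association*, 85:97–104, 1990.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
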